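# Uniform expansions of the progress rates of a multi-recombinative evolution strategy on the Rastrigin function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known closed-form progress rates of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function are approximations. They rest on an assumed normal law for the quality gain, on equipartition of the components, and on an infinite population. Here the first and second order progress rates are expanded rigorously for all sufficiently large dimensions $N$, every position, and every finite population. The error bounds are uniform over all mutation strengths if and only if the one-dimensional Rastrigin function has no degenerate critical point, which is the case for the standard parameters. Otherwise they hold for mutation strengths bounded away from zero. For truncation ratios bounded away from zero, the leading terms have a normalized error $O(N^{-1/2})$, however large the population is. Explicit corrections reduce it to $O(1/N)$ if each component carries a fraction $O(1/N)$ of the fitness variance. Both orders are optimal for the first order progress rate. Finally, for non-degenerate parameters and a range of large populations and scale-invariant mutations, the ES is shown to follow a Gaussian difference equation over $O(\sqrt N)$ generations.

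**Keywords:** Evolution strategy, Progress rate, Rastrigin function, Edgeworth expansion

## 1. Introduction

Progress rates describe the expected motion of an Evolution Strategy (ES) within one generation. They are the input of the dynamical systems approach [4], so its predictions depend on their accuracy. On a multimodal landscape this accuracy is needed over the whole state space, since a run visits very different positions and mutation strengths. The standard example is the Rastrigin function

$$f(\mathbf y)=\sum_{i=1}^N F(y_i),\qquad F(t)=t^2+A(1-\cos\alpha t),\qquad A,\alpha>0. \tag{1}$$

The $(\mu/\mu_I,\lambda)$-ES with $1\le\mu<\lambda$ and truncation ratio $\vartheta=\mu/\lambda$ draws $\lambda$ independent standard normal vectors $\mathbf z_l$ in generation $g$. It ranks them by increasing $f(\mathbf y^{(g)}+\sigma\mathbf z_l)$ and sets

$$\mathbf y^{(g+1)}=\mathbf y^{(g)}+\sigma\langle\mathbf z\rangle,\qquad \langle\mathbf z\rangle=\frac1\mu\sum_{m=1}^{\mu}\mathbf z_{m;\lambda}, \tag{2}$$

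where $\mathbf z_{m;\lambda}$ is the $m$-th best vector. Its scale-invariant version uses $\sigma=\sigma^*\|\mathbf y^{(g)}\|/N$ with constant $\sigma^*$.

Omeradzic and Beyer [1] derived integral representations of the component-wise progress rates and their infinite population limits. To reach closed forms, they replaced the quality gain by a normal variate and assumed $y_i^2\approx\|\mathbf y\|^2/N$. Their final second order formula also assumes $\mu=o(N)$, and its loss term is simplified under the assumption $A=0$. No bound on the total error is given, and they doubted that normality could be proved for arbitrary $\mathbf y$. The later aggregated progress rate [2] and the population sizing model [3] are approximations as well.

The closest rigorous work is that of Akimoto, Auger and Hansen [6], who bound the error of the asymptotic quality gain formula on convex quadratic functions. Gissler [7] proves linear convergence on multimodal functions, for runs started near a local minimizer with a small step-size. Neither result gives the progress rates on (1).

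In this paper the leading-order formulas of [1] are proved without the above assumptions, and they are carried one order further. The dimension must exceed a constant. For a discrete set of values of $A\alpha^2$, the mutation strength must also be bounded away from zero, and this exception is shown to be unavoidable. The first order remainder is proportional to $|y_i|$, so the result stays informative for components much smaller than $\sigma$. The expansion also corrects a loss term in [1, Eq. (147)].

Section 2 establishes the quality gain distribution. Sections 3 and 4 contain the main results, Theorems 2 and 3. Section 5 applies them to evolution equations that include fluctuations, and Section 6 lists open problems.

## 2. Local performance measures and quality gain distribution

Given $\mathbf y^{(g)}=\mathbf y$ and $\sigma$, the first and second order progress rates [1,5] are

$$\varphi_i=\mathrm E\big[y_i-y_i^{(g+1)}\big],\qquad \varphi_i^{\rm II}=\mathrm E\big[y_i^2-(y_i^{(g+1)})^2\big]=2y_i\varphi_i-\sigma^2\mathrm E\big[\langle\mathbf z\rangle_i^2\big]. \tag{3}$$

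The quality gain is $Q=\sum_jQ_j$ with independent terms $Q_j=F(y_j+\sigma z_j)-F(y_j)$. Let $D^2=\operatorname{Var}Q$ and

$$\xi_j(z_j)=\frac{Q_j-\mathrm EQ_j}{D},\qquad W=\sum_j\xi_j,\qquad \gamma=\mathrm EW^3.$$

Both $D$ and the skewness $\gamma$ are elementary functions of $\mathbf y$ and $\sigma$; see [1, Eq. (31)] for $D$. The remainders will be expressed through

$$\varepsilon=\frac{\sigma^2}{D},\qquad \rho_j=\frac{\sqrt{\operatorname{Var}Q_j}}{D},\qquad \rho=\max_j\rho_j\in[N^{-1/2},1].$$

With $z$ standard normal, the smoothed derivatives of $F$ are

$$\begin{aligned}v_i&=\mathrm EF'(y_i+\sigma z)=2y_i+A\alpha\,\mathrm e^{-(\alpha\sigma)^2/2}\sin\alpha y_i,\\ h_i&=\mathrm EF''(y_i+\sigma z)=2+A\alpha^2\mathrm e^{-(\alpha\sigma)^2/2}\cos\alpha y_i.\end{aligned}$$

For $L=2+A\alpha^2$ one has $|F''|\le L$, $|F'(t)|\le L|t|$ and $|v_i|\le L|y_i|$. The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

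The pair $(A,\alpha)$ is called *regular* if $F'$ and $F''$ have no common zero. Solving both equations shows that regularity fails exactly when $A\alpha^2/2=\sqrt{1+s^2}$ for some $s>0$ with $\tan s=s$ and $\sin s<0$. These are the values $A\alpha^2/2\approx4.60,\ 10.95,\ 17.25,\ 23.54,\dots$ The usual choices $\alpha=2\pi$ and $A\in\{1,10\}$ are regular, since there $\sin\sqrt{(A\alpha^2/2)^2-1}>0$.

**Assumption 1.** Either $(A,\alpha)$ is regular and $\sigma>0$ is arbitrary, or $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. Moreover, $N\ge N_0$ for a sufficiently large constant $N_0$.

This assumption is in force unless stated otherwise. The constants $N_0$ and $C$, and those in $O(\cdot)$, depend only on $A$, $\alpha$ and, in the second case, $\sigma_0$. In particular they do not depend on $\mathbf y,\sigma,N,\mu,\lambda$ or $i$.

**Lemma 1.** *For all $j$ and $r>0$,*

$$\Pr\{|F'(y_j+\sigma z)|\le r\sigma\}\le C\sqrt r,\qquad \operatorname{Var}Q_j\ge\sigma^4/C. \tag{4}$$

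*Consequently $\varepsilon\le C\rho_j$ and $\varepsilon\le CN^{-1/2}$.*

**Proof.** The function $F'$ is analytic and $|F'(t)|\ge2|t|-A\alpha$, so it has finitely many zeros. A common zero $t$ of $F'$ and $F''$ satisfies $t\ne0$ and $F'''(t)=2\alpha^2t\neq0$. Hence all zeros are at most double.

Let $d(t)$ be the distance to the zero set. Then $|F'|\ge\min(d,d^2)/C$, and $|F'|\ge d/C$ in the regular case. The density of $y_j+\sigma z$ is at most $1/\sigma$. The probability in (4) is therefore at most $C(r+\sqrt{r/\sigma})$, and at most $Cr$ in the regular case. This proves the first bound for $r\le1$. For $r>1$ it is trivial.

Let $q_k$ be the coefficients of $z\mapsto Q_j$ in the orthonormal Hermite basis. The first bound and $|F''|\le L$ give

$$\sum_k kq_k^2=\sigma^2\mathrm E[F'(y_j+\sigma z)^2]\ge\sigma^4/C_1,\qquad \sum_k k(k-1)q_k^2\le L^2\sigma^4.$$

Splitting the first sum at an integer $K$ yields $\sigma^4/C_1\le K\operatorname{Var}Q_j+L^2\sigma^4/K$. Now take $K=\lceil2C_1L^2\rceil$. □

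The Gaussian Poincaré inequality gives $\operatorname{Var}Q_j\le L^2\sigma^2(y_j^2+\sigma^2)$. Hence $\rho=O(N^{-1/2})$ whenever $\max_j|y_j|=O(\sigma)$. Also, $\rho=N^{-1/2}$ if all $|y_j|$ are equal.

For a function of one variable, write $\psi\preceq b$ if $|\psi(z)|\le Cb(1+|z|)^C$. Decompose

$$\xi_j(z)=a_jz+\eta_j(z),\qquad a_j=\mathrm E[z\xi_j]=\mathrm E\xi_j'=\sigma v_j/D.$$

Then $|a_j|\le\rho_j$, $\mathrm E\eta_j=\mathrm E\eta_j'=0$ and $|\eta_j''|\le L\varepsilon$. It follows that

$$\eta_j,\eta_j',\eta_j''\preceq\varepsilon,\qquad \xi_j,\xi_j',\xi_j''\preceq\rho_j. \tag{5}$$

Let $\|\cdot\|_k$ be the $L^k$ norm, $k\ge2$, and let $H=\sum_j\psi_j(z_j)$ with $\psi_j\preceq b_j$. The Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\|H-\mathrm EH\|_k\le C_k\Big(\sum_jb_j^2\Big)^{1/2}. \tag{6}$$

If $\psi_j'\preceq b_j$, then $\|\nabla H\|_k$ obeys the same bound. In particular $\|W\|_k\le C_k$ for every $k$.

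A function of $t$ is called $O_*(b)$ if it is bounded by $C_kb(1+|t|)^{-k}$ for every $k$.

For a vector field $\mathbf V$, let $\nabla^*\mathbf V=\mathbf z\cdot\mathbf V-\operatorname{div}\mathbf V$. If $G$, $\mathbf V$ and their first weak derivatives are square integrable, then [8, Sec. 1.3]

$$\mathrm E[\nabla G\cdot\mathbf V]=\mathrm E[G\,\nabla^*\mathbf V],\qquad \mathrm E(\nabla^*\mathbf V)^2\le\mathrm E\|\mathbf V\|^2+\mathrm E\|\nabla\mathbf V\|_{\rm F}^2, \tag{7}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The next lemma applies the density formula of Malliavin calculus [8, Prop. 2.1.1] with uniform constants.

**Lemma 2.** *Let $G(\mathbf z)$ and $\mathbf V(\mathbf z)$ be $C^1$, with polynomially bounded values and derivatives. The measure $\mathrm E[G\,1\{W\in\cdot\}]$ has a continuous density $p[G]$, and*

$$p[G]=O_*\big(\|G\|_4+\|\nabla G\|_4\big), \tag{8}$$

$$p[\mathbf V\cdot\nabla W](t)=\mathrm E\big[1\{W>t\}\,\nabla^*\mathbf V\big]. \tag{9}$$

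**Proof.** The function $X=\|\nabla W\|$ is $L\varepsilon$-Lipschitz. The Poincaré inequality gives $\mathrm EX^2\ge1$ and $\operatorname{Var}X\le L^2\varepsilon^2$. Hence $\mathrm EX\ge3/4$ for $N\ge N_0$, and Gaussian concentration yields

$$\Pr\{X\le1/2\}\le\exp\big(-1/(32L^2\varepsilon^2)\big).$$

Since $\xi_j'=\varepsilon F'(y_j+\sigma z_j)/\sigma$, applying (4) to twenty coordinates gives $\Pr\{X\le r\}\le C(r/\varepsilon)^{10}$. The geometric mean of the two bounds shows that $\Pr\{X\le r\}\le Cr^5$ for $r\le1/2$. Thus $\mathrm EX^{-4}\le C$.

Put $\mathbf V_0=\nabla W/X^2$. Then $\|\mathbf V_0\|=X^{-1}$ and $\|\nabla\mathbf V_0\|_{\rm F}\le L\varepsilon\sqrt N X^{-2}\le CX^{-2}$. The fields $\nabla W/(X^2+\kappa)$ obey the same bounds. Letting $\kappa\downarrow0$ shows that (7) applies to $\mathbf V_0$, with $\|\nabla^*\mathbf V_0\|_2\le C$.

For continuous, compactly supported $\psi$, let $\Psi(w)=\int_{-\infty}^w\psi$. Applying (7) to $G\Psi(W)$ and $\mathbf V_0$ gives

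$$\mathrm E[G\psi(W)]=\mathrm E[\Psi(W)Y],\qquad Y=G\,\nabla^*\mathbf V_0-\nabla G\cdot\mathbf V_0.$$

By Fubini's theorem, $p[G](t)=\mathrm E[1\{W>t\}Y]$. The case $G=1$ shows that $W$ has no atoms, so $p[G]$ is continuous. Since $\mathrm EY=0$, Hölder's inequality gives

$$|p[G](t)|\le C(\|G\|_4+\|\nabla G\|_4)\Pr\{|W|\ge|t|\}^{1/4},$$

which proves (8). Applying (7) to $\Psi(W)$ and $\mathbf V$ proves (9). □

Let $p=p[1]$ and $P$ be the density and distribution function of $W$. Selection depends only on ranks, so the normal score $u=\Phi^{-1}(P(t))$ is used alongside $t$. At $u=\pm\infty$, both $\phi(u)$ and $u\phi(u)$ are read as zero. The following proof uses the Malliavin–Stein approach to densities and Edgeworth terms [9–11].

**Theorem 1** (Quality gain distribution). *Under Assumption 1, $\gamma=O(\varepsilon)$ and, for all $\mathbf y$ and $t$,*

$$p(t)=\phi(t)\Big[1+\frac\gamma6(t^3-3t)\Big]+O_*(\varepsilon\rho), \tag{10}$$

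$$p(t)=\phi(u)\Big[1-\frac\gamma3u\Big]+O(\varepsilon\rho),\qquad \phi(t)=\phi(u)+O(\varepsilon),\qquad t\phi(t)=u\phi(u)+O(\varepsilon). \tag{11}$$

**Proof.** *Step 1: an equation for the density.* For $\mathrm E\psi(z)=0$, let $S\psi(z)=\phi(z)^{-1}\int_z^\infty\psi\phi$. Then $zS\psi-(S\psi)'=\psi$. One has

$$S\psi(z)=\int_0^\infty\psi(z+x)\mathrm e^{-zx-x^2/2}\,\mathrm dx=-\int_0^\infty\psi(z-x)\mathrm e^{zx-x^2/2}\,\mathrm dx.$$

Using the first form for $z\ge0$ and the second for $z<0$ shows that $\psi\preceq b$ implies $S\psi,(S\psi)'\preceq b$.

Let $\zeta_j=S\xi_j=a_j+S\eta_j$ and $\boldsymbol\zeta=(\zeta_j(z_j))_j$, so that $\nabla^*\boldsymbol\zeta=W$. Define

$$G=\boldsymbol\zeta\cdot\nabla W-1=\sum_jG_j,\qquad G_j=\zeta_j\xi_j'-\rho_j^2.$$

Each $G_j$ is centered by (7). Since

$$\zeta_j\xi_j'=a_j^2+a_j(\eta_j'+S\eta_j)+\eta_j'S\eta_j,$$

(5) gives $G_j,G_j'\preceq\varepsilon\rho_j$. By (6), $\|G\|_k+\|\nabla G\|_k\le C_k\varepsilon$. Applying (7) to $W^2$ and $\boldsymbol\zeta$ gives $\gamma=2\mathrm E[GW]=O(\varepsilon)$.

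Next let $\boldsymbol\beta=(SG_j(z_j))_j$, so that $\nabla^*\boldsymbol\beta=G$. Put $H_1=\nabla G\cdot\boldsymbol\zeta$ and $H_2=\nabla W\cdot\boldsymbol\beta$. Both have mean $\gamma/2$ by (7). Their $j$-th summands are $\preceq\varepsilon\rho_j^2$, and so is the derivative of the $j$-th summand of $H_2$. As $\sum_j\rho_j^4\le\rho^2$, (6) yields

$$\|H_1-\gamma/2\|_4+\|H_2-\gamma/2\|_4+\|\nabla H_2\|_4\le C\varepsilon\rho.$$

Let $M(t)=\mathrm E[W1\{W>t\}]$. Identity (9) for the fields $\boldsymbol\zeta$, $G\boldsymbol\zeta$ and $W\boldsymbol\beta$ reads

$$\begin{aligned}p+p[G]&=M,\\ p[G]+p[G^2]&=\mathrm E[1\{W>t\}(GW-H_1)],\\ t\,p[H_2]&=\mathrm E[1\{W>t\}(GW-H_2)].\end{aligned}$$

By (8), $p[G^2]=O_*(\varepsilon^2)$ and $p[H_2]=\gamma p/2+O_*(\varepsilon\rho)$. Since $H_2-H_1$ is centered, $\mathrm E[1\{W>t\}(H_2-H_1)]=O_*(\varepsilon\rho)$. Subtracting the last two identities and using $\varepsilon\le C\rho$ therefore gives $p[G]=\gamma tp/2+O_*(\varepsilon\rho)$. Insert this into the first identity and multiply by $1-\gamma t/2$. Since $p=O_*(1)$, the result is

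$$p=(1-\gamma t/2)M+O_*(\varepsilon\rho). \tag{12}$$

*Step 2: solving the equation.* From $M'=-tp$ one obtains

$$\phi\,(M/\phi)'=\tfrac\gamma2t^2M+O_*(\varepsilon\rho). \tag{13}$$

If $\psi=O_*(b)$, then $\phi(t)\int_0^t\psi/\phi=O_*(b)$, as is seen by splitting the integral at $t/2$.

The right side of (13) is $O_*(\varepsilon)$. Hence $M=K\phi+O_*(\varepsilon)$ with $K=M(0)/\phi(0)$, and (12) with $\int p=1$ gives $K=1+O(\varepsilon)$. The right side of (13) is thus $\gamma t^2\phi/2+O_*(\varepsilon\rho)$. Integrating again gives $M=(K+\gamma t^3/6)\phi+O_*(\varepsilon\rho)$, and (12) becomes

$$p=\big[K+\tfrac\gamma6(t^3-3t)\big]\phi+O_*(\varepsilon\rho).$$

Normalization now gives $K=1+O(\varepsilon\rho)$, which proves (10).

*Step 3: normal scores.* Integrating (10) over the nearer tail gives

$$P(t)=\Phi(t)-\tfrac\gamma6(t^2-1)\phi(t)+O_*(\varepsilon\rho).$$

Suppose $|t|\le\varepsilon^{-1/3}$ and put $s=t-\gamma(t^2-1)/6$. Then $(1+|t|)|s-t|\le C$, so $\phi\le C\phi(t)$ between $s$ and $t$. Taylor's theorem gives $\Phi(u)-\Phi(s)=O_*(\varepsilon\rho)$ and

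$$\phi(s)=\phi(t)\big[1+\tfrac\gamma6(t^3-t)\big]+O(\varepsilon^2),\qquad s\phi(s)=t\phi(t)+O(\varepsilon).$$

On any interval with endpoint $s$, the conditional mean of $z^2$ is at most $\mathrm E[z^2\mid z\ge|s|]\le s^2+2$. Therefore

$$|\phi(u)-\phi(s)|+|u\phi(u)-s\phi(s)|\le2\Big|\int_s^u(1+x^2)\phi(x)\,\mathrm dx\Big|\le2(3+s^2)|\Phi(u)-\Phi(s)|.$$

The right side is $O(\varepsilon\rho)$. Together with (10), this proves (11) in this range.

If $|t|>\varepsilon^{-1/3}$, then $\Phi(-|u|)\le\Pr\{|W|\ge|t|\}\le C\varepsilon^4$. Hence $(1+|u|)\phi(u)\le C\Phi(-|u|)^{1/2}\le C\varepsilon^2$. Both $p(t)$ and $(1+|t|)\phi(t)$ are also $O(\varepsilon^2)$, so (11) holds there too. □

In particular, $W$ is within total variation distance $O(N^{-1/2})$ of a standard normal variate at every position. This proves the normal approximation postulated in [1].

## 3. First order progress rate

The population enters through the generalized progress coefficients of [4]. Let $U$ be the $\mu$-th smallest of $\lambda-1$ independent standard normal variates. For $\mu\ge2$, let $U'$ be the $(\mu-1)$-th smallest of $\lambda-2$ such variates. The coefficients are

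$$c=c_{\mu/\mu,\lambda}=\frac{\mathrm E\phi(U)}\vartheta,\qquad e^{1,1}=-\frac{\mathrm E[U\phi(U)]}\vartheta,\qquad e^{2,0}=\frac{\lambda(\lambda-1)}{\mu(\mu-1)}\mathrm E[\phi(U')^2],$$

with $e^{2,0}=0$ for $\mu=1$. The ratio of the densities of $U$ at $-x$ and $x$ is $[\Phi(x)/\Phi(-x)]^{\lambda-2\mu}$. Thus $e^{1,1}=0$ if and only if $\lambda=2\mu$.

The starting point is an exact formula. It is [1, Prop. 1] in probabilistic form, and the exchangeability argument is also used in [6].

**Proposition 1.** *Let $m_i(t)=-\mathrm E[z_i1\{W\le t\}]$, and let $T$ be the $\mu$-th smallest of $\lambda-1$ independent copies of $W$. Then $\varphi_i=\sigma\,\mathrm E[m_i(T)]/\vartheta$, and $\Phi^{-1}(P(T))$ has the law of $U$.*

**Proof.** Ties have probability zero. An offspring is selected exactly when its value lies below the $\mu$-th smallest of the other values, and this threshold is independent of the offspring. Summing over the $\lambda$ offspring gives the formula. The last claim holds because $P$ is continuous. □

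The function $m_i$ must be expanded with an error proportional to

$$\omega_i=\sigma|y_i|/D.$$

Note that $|a_i|\le L\omega_i$ and $\rho_i\le C(\omega_i+\varepsilon)$. The factor $\omega_i$ comes from the odd part of $\xi_i$:

$$|\xi_i(z)-\xi_i(-z)|=\frac2D\,|2y_i\sigma z+A\sin(\alpha y_i)\sin(\alpha\sigma z)|\le2L\omega_i|z|. \tag{14}$$

Let $\ell_i=\mathrm E[\xi_i\xi_i']$ and $\partial_i=\partial/\partial y_i$ at fixed $\sigma$. Differentiating $D^2$ gives $\ell_i=\sigma\,\partial_iD/D$. Integration by parts and symmetry give

$$\ell_i=\tfrac12\mathrm E[z\xi_i^2]=\tfrac14\mathrm E\big[z\,(\xi_i(z)-\xi_i(-z))(\eta_i(z)+\eta_i(-z))\big].$$

Hence, by (5) and (14),

$$\ell_i=O(\varepsilon\omega_i),\qquad \partial_iD=O(\varepsilon|y_i|). \tag{15}$$

**Lemma 3.** *Uniformly in $t$,*

$$m_i(t)=a_i\phi(u)+\big(\ell_i-\tfrac\gamma3a_i\big)u\phi(u)+O(\varepsilon\rho\,\omega_i). \tag{16}$$

**Proof.** Let $\mathbf e_i$ be the $i$-th unit vector. Identity (9) with $\mathbf V=\mathbf e_i$ gives $m_i=p[\xi_i']=a_ip+p[\eta_i']$. By (11) and (15), it suffices to show that

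$$p[\eta_i'](t)=\ell_i\,t\phi(t)+O(\varepsilon\rho\,\omega_i). \tag{17}$$

If $\rho_i^2>1/2$, then $\rho$ and $\omega_i$ are bounded below. In this case (17) follows from (15) and the bound $p[\eta_i']=O(\varepsilon)$ given by (8).

Let $\rho_i^2\le1/2$, and let $p_i$ be the density of $W-\xi_i$. Theorem 1 applies to the other $N-1$ coordinates, whose parameters $\varepsilon$ and $\rho$ exceed the present ones by a factor of at most $\sqrt2$. Rescaling (10) by $\sqrt{1-\rho_i^2}$ gives $p_i=q+O(\varepsilon\rho)$ for a smooth function $q$ with

$$|q-\phi|+|q'-\phi'|\le C(\varepsilon+\rho_i^2)\le C\rho_i,\qquad |q''|\le C.$$

For fixed $t$, Taylor's theorem therefore gives

$$p_i(t-x)=q(t)+x\,t\phi(t)+\Lambda(x),\qquad |\Lambda(x)|\le C(\rho\rho_i+x^2), \tag{18}$$

with $\Lambda$ continuous. By independence and $\mathrm E\eta_i'=\mathrm E\xi_i=0$,

$$p[\eta_i'](t)=\mathrm E[\eta_i'\,p_i(t-\xi_i)]=\ell_i\,t\phi(t)+\mathrm E[\eta_i'\Lambda(\xi_i)].$$

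The last term is bounded in two ways. By (5) it is $O(\varepsilon\rho\rho_i)$. On the other hand, integration by parts and symmetry give

$$\mathrm E[\eta_i'\Lambda(\xi_i)]=\frac12\mathrm E\Big[z\int_{\xi_i(-z)}^{\xi_i(z)}\Lambda(x)\,\mathrm dx\Big]-a_i\mathrm E\Lambda(\xi_i),$$

which is $O(\omega_i\rho\rho_i)$ by (14). Since $\rho_i\min(\varepsilon,\omega_i)\le C\varepsilon\omega_i$, (17) follows. □

**Theorem 2** (First order progress rate). *Under Assumption 1, for all $\mathbf y\in\mathbb R^N$, all $i$ and all $1\le\mu<\lambda$,*

$$\varphi_i=\frac{\sigma^2}{D}\Big[c\,v_i+e^{1,1}\Big(\frac\gamma3v_i-\partial_iD\Big)+O\Big(\frac{\varepsilon\rho\,|y_i|}{\vartheta}\Big)\Big]. \tag{19}$$

*Here $\varepsilon\rho=O(N^{-1/2})$ always, and $\varepsilon\rho=O(1/N)$ if $\rho=O(N^{-1/2})$. In particular,*

$$\varphi_i=\frac{\sigma^2}{D}\Big[c\Big(2y_i+A\alpha\,\mathrm e^{-(\alpha\sigma)^2/2}\sin\alpha y_i\Big)+O\Big(\frac{|y_i|}{\vartheta\sqrt N}\Big)\Big]. \tag{20}$$

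**Proof.** Insert (16) into Proposition 1 and use $\sigma a_i=\varepsilon v_i$, $\sigma\ell_i=\varepsilon\,\partial_iD$ and $\sigma\omega_i=\varepsilon|y_i|$. This gives (19). Equation (20) follows from $|e^{1,1}|\le1/\vartheta$, $\gamma=O(\varepsilon)$, (15) and Lemma 1. □

For $\lambda\to\infty$ at fixed $\vartheta$, one has $c\to\phi(\Phi^{-1}(\vartheta))/\vartheta$. Hence (20) proves [1, Eq. (96)] for any relative growth of $N$ and $\mu$.

The correction in (19) has two sources, the skewness of the quality gain and the dependence of its spread on the position. Both drop out for $\lambda=2\mu$. This agrees with the better fit reported for $\vartheta=1/2$ in [1, Fig. 10].

The two error orders and the regularity condition cannot be improved.

**Proposition 2.** *Let $\mathcal E=|\varphi_1-c\,\varepsilon v_1|/(\varepsilon|y_1|)$ for $y_1\ne0$.*

1. *For fixed $\mu,\lambda$ with $\lambda\ne2\mu$, the supremum of $\mathcal E$ over the states allowed by Assumption 1 is $\Theta(N^{-1/2})$ as $N\to\infty$.*
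2. *For $(\mu,\lambda)=(1,2)$, where $e^{1,1}=0$, and every large $N$, there are such states with $\varepsilon\rho\le1/N$ and $\mathcal E\ge1/(CN)$.*
3. *If $(A,\alpha)$ is not regular and $(\mu,\lambda)=(1,2)$, then $\sup_{\mathbf y,\,\sigma>0}\mathcal E$ is bounded below by a positive constant for all $N$.*

**Proof.** Take $\mathbf y=\sigma w\mathbf e_1$ with $N$ fixed. Let $\sigma\to\infty$ and then $w\downarrow0$. The first limit gives $Q/\sigma^2\to\|w\mathbf e_1+\mathbf z\|^2-w^2$. After both limits,

$$\varepsilon\to(2N)^{-1/2},\quad \rho\to N^{-1/2},\quad \frac{v_1}{y_1}\to2,\quad \gamma\to\sqrt{8/N},\quad \frac{\partial_1D}{y_1}\to\sqrt{8/N}.$$

By (19), all limit points of $\mathcal E$ equal $\frac13|e^{1,1}|\sqrt{8/N}+O(1/(\vartheta N))$. With (20), this proves the first claim.

Now let $(\mu,\lambda)=(1,2)$ and rank by $\|w\mathbf e_1+\mathbf z\|^2$ in $\mathbb R^n$. The vectors $\mathbf s_\pm=(\mathbf z_1\pm\mathbf z_2)/\sqrt2$ are independent and standard normal. With $\mathbf b=\sqrt2w\mathbf e_1+\mathbf s_+$, the selected vector is $(\mathbf s_+-\operatorname{sign}(\mathbf s_-\cdot\mathbf b)\,\mathbf s_-)/\sqrt2$. Its first component has mean

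$$-\pi^{-1/2}\,\mathrm E\big[b_1/\|\mathbf b\|\big]=-w\sqrt{2/\pi}\;\mathrm E\|\mathbf s_+\|/n+o(w),$$

where the density of $\mathbf b$ was differentiated in $w$. Since $c=\pi^{-1/2}$, the leading formula on this sphere gives $c\,\varepsilon v_1/y_1\to\sqrt{2/(\pi n)}$. The ratio of the true value to the leading formula thus tends to

$$\frac{\mathrm E\|\mathbf s_+\|}{\sqrt n}=\sqrt{\frac2n}\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}=1-\frac1{4n}+O(n^{-2}). \tag{21}$$

In the limit $\sigma\to\infty$ above, the Rastrigin ranking converges almost surely to this ranking with $n=N$. Dominated convergence proves the second claim.

For the third claim, let $F'(t_0)=F''(t_0)=0$ and $\mathbf y=(\sigma w,t_0,\dots,t_0)$. As $\sigma\downarrow0$,

$$Q/\sigma^2\to\tfrac L2\big[(w+z_1)^2-w^2\big],$$

with domination by a quadratic polynomial in $\|\mathbf z\|$, and $v_1/y_1\to L$. The factor $L/2$ cancels in $\varepsilon v_1$. Letting $w\downarrow0$, the ratio $\varphi_1/(c\,\varepsilon v_1)$ therefore tends to the value of (21) at $n=1$. This value is $\sqrt{2/\pi}\neq1$, whatever $N$ is. □

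## 4. Second order progress rate

By (3), it remains to evaluate $\mathrm E[\langle\mathbf z\rangle_i^2]$. The following exact formula corresponds to [1, Props. 2 and 3].

**Proposition 3.** *Let $n_i(t)=\mathrm E[(z_i^2-1)1\{W\le t\}]$, and let $T'$ be the $(\mu-1)$-th smallest of $\lambda-2$ independent copies of $W$. Then*

$$\mathrm E[\langle\mathbf z\rangle_i^2]=\frac1\mu+\frac{\mathrm E\,n_i(T)}{\mu\vartheta}+\frac{\lambda(\lambda-1)}{\mu^2}\,\mathrm E[m_i(T')^2], \tag{22}$$

*where the last term is absent for $\mu=1$. The variate $\Phi^{-1}(P(T'))$ has the law of $U'$.*

**Proof.** Write $\langle\mathbf z\rangle_i$ as a sum over all offspring with selection indicators, and expand the square. Each of the $\lambda$ diagonal terms contributes $\mu^{-2}\mathrm E[P(T)+n_i(T)]$, and $\mathrm EP(T)=\vartheta$.

Two given offspring are both selected exactly when both values lie below the $(\mu-1)$-th smallest of the other values. They are independent of this threshold and of each other. Each of the $\lambda(\lambda-1)$ mixed terms therefore contributes $\mu^{-2}\mathrm E[m_i(T')^2]$. The last claim again follows from the continuity of $P$. □

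**Lemma 4.** *Uniformly in $t$,*

$$n_i(t)=-\varepsilon h_i\,\phi(u)-a_i^2\,u\phi(u)+O\big(\rho(\varepsilon+\omega_i^2)\big). \tag{23}$$

**Proof.** If $\rho_i^2>1/2$, then $\rho\omega_i^2$ is bounded below and all terms of (23) are bounded, so there is nothing to prove.

Otherwise, (9) with $\mathbf V=z_i\mathbf e_i$ and (18) give

$$-n_i(t)=\mathrm E[z\xi_i'\,p_i(t-\xi_i)]=q(t)\,\mathrm E[z\xi_i']+t\phi(t)\,\mathrm E[z\xi_i'\xi_i]+O(\rho\rho_i^2).$$

Here $\mathrm E[z\xi_i']=\mathrm E\xi_i''=\varepsilon h_i$, and $\mathrm E[z\xi_i'\xi_i]=a_i^2+O(\varepsilon\rho_i)$ by (5). The claim follows from $q=\phi+O(\rho_i)$, from (11), and from $\rho_i^2\le C(\varepsilon^2+\omega_i^2)$. □

**Theorem 3** (Second order progress rate). *Let $\Sigma_i=\sigma^2y_i^2/D+\sigma^2/\mu$ be the sum of the gain and loss scales. Under Assumption 1, for all $\mathbf y\in\mathbb R^N$, all $i$ and all $1\le\mu<\lambda$,*

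$$\begin{aligned}\varphi_i^{\rm II}={}&\frac{2\sigma^2y_i}{D}\Big[c\,v_i+e^{1,1}\Big(\frac\gamma3v_i-\partial_iD\Big)\Big]\\&-\frac{\sigma^2}\mu\Big[1-c\,\frac{\sigma^2h_i}{D}+\big(e^{1,1}+(\mu-1)e^{2,0}\big)\frac{\sigma^2v_i^2}{D^2}\Big]+O\Big(\frac{\varepsilon\rho\,\Sigma_i}{\vartheta^2}\Big).\end{aligned} \tag{24}$$

*In particular,*

$$\varphi_i^{\rm II}=c\,\frac{\sigma^2}D\Big(4y_i^2+2A\alpha\,\mathrm e^{-(\alpha\sigma)^2/2}y_i\sin\alpha y_i\Big)-\frac{\sigma^2}\mu+O\Big(\frac{\Sigma_i}{\vartheta^2\sqrt N}\Big). \tag{25}$$

**Proof.** By (15) and (16), $m_i(t)^2=a_i^2\phi(u)^2+O(\varepsilon\omega_i^2)$. Inserting this and (23) into (22) gives

$$\mathrm E[\langle\mathbf z\rangle_i^2]=\frac{1-c\,\varepsilon h_i+(e^{1,1}+(\mu-1)e^{2,0})a_i^2}{\mu}+O\Big(\frac{\rho(\varepsilon+\omega_i^2)}{\mu\vartheta}+\frac{\varepsilon\omega_i^2}{\vartheta^2}\Big).$$

Since $\sigma^2\omega_i^2=\varepsilon^2y_i^2$ and $\varepsilon\le C\rho$, the remainder multiplied by $\sigma^2$ is $O(\varepsilon\rho\,\Sigma_i/\vartheta^2)$. Equations (3) and (19) now give (24).

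The coefficients $c$, $|e^{1,1}|$ and $(\mu-1)e^{2,0}/\mu$ are at most $\vartheta^{-2}$. Hence every term of (24) omitted in (25) is $O(\varepsilon\Sigma_i/\vartheta^2)$, and Lemma 1 completes the proof. □

Equation (25) proves [1, Eq. (156)] for $A>0$ and without the condition $\mu=o(N)$. For large $\mu$ the mixed term may exceed $\sigma^2/\mu$, but it remains small on the gain scale. Summing (24) or (25) over $i$ gives the expected decrease of $\|\mathbf y\|^2$, with no assumption on how the components are distributed.

The longer formula [1, Eq. (147)] is not accurate to the next order. It lacks the $e^{1,1}$ correction to the gain. It also has $\sigma^2h_i+\mathrm EQ_i$ in place of $\sigma^2h_i$, because $\mathrm EQ_i$ is dropped in [1, Eq. (81)]. At $\mathbf y=\mathbf 0$ the latter changes the result by at least $c\,\varepsilon\sigma^2/\mu$. For fixed $\vartheta$, this exceeds the remainder of (24) by a factor of order $\sqrt N$.

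## 5. Evolution equations

The evolution equations of [1] omit the fluctuations, since the transition law was not known. The preceding results allow them to be included. In this section $(A,\alpha)$ is regular, $N\ge N_0$, and $\sigma=\sigma(\mathbf y)=\sigma^*R/N$ with $R=\|\mathbf y\|$. For a fixed $K\ge2$ it is assumed that

$$\mu\ge2,\qquad \frac1K\le\vartheta\le1-\frac1K,\qquad \frac NK\le\sigma^{*2}\le K\mu\sqrt N. \tag{26}$$

The constants $C$ may now depend on $K$. This is the scaling of the successful runs in [1, Figs. 8 and 10], where $\sigma^*/\sqrt N$ lies between $1.5$ and $4$. Condition (26) implies

$$R^2\le KN\sigma^2,\qquad \sigma^2/\mu\le KR^2N^{-3/2}. \tag{27}$$

Talagrand's inequality [12] will be used. It states that a law with relative entropy $H$ with respect to the standard normal law on $\mathbb R^N$ can be coupled to that law with mean squared distance at most $2H$. The couplings can be chosen measurably in all parameters [13, Cor. 5.22].

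**Proposition 4.** *Let $\boldsymbol\varphi=(\varphi_i)_i$. One generation can be realized together with a standard normal vector $\mathbf Z$ such that*

$$\sigma\langle\mathbf z\rangle=-\boldsymbol\varphi+\frac{\sigma}{\sqrt\mu}\mathbf Z+\boldsymbol\Delta,\qquad \mathrm E\boldsymbol\Delta=\mathbf 0,\qquad \mathrm E\|\boldsymbol\Delta\|^2\le C\Big(\frac{\sigma^2}\mu+\frac{R^2}{N^2}\Big).$$

**Proof.** Let $B$ be the $(\mu+1)$-th smallest of the $\lambda$ values $P(W)$. It has the Beta$(\mu+1,\lambda-\mu)$ law, so

$$\mathrm EB^{-1}=1/\vartheta,\qquad \mathrm E(1-\vartheta/B)^2=\frac{1-\vartheta}{\mu-1},\qquad \mathrm EB^{-2}\le2/\vartheta^2.$$

Given $B$, the selected vectors in random order are independent. Each has the standard normal law conditioned on $P(W)\le B$, whose relative entropy is $\ln(1/B)$. Call them $\mathbf z_1,\dots,\mathbf z_\mu$, and couple them independently to standard normal vectors $\tilde{\mathbf z}_m$ by Talagrand's inequality.

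Put $\mathbf Z=\mu^{-1/2}\sum_m\tilde{\mathbf z}_m$ and $\mathbf X=\frac\sigma\mu\sum_m(\mathbf z_m-\tilde{\mathbf z}_m)$. Then $\mathrm E\mathbf X=-\boldsymbol\varphi$, and one takes $\boldsymbol\Delta=\mathbf X-\mathrm E\mathbf X$. By conditional independence and Jensen's inequality,

$$\mathrm E\|\mathbf X-\mathrm E[\mathbf X\mid B]\|^2\le\frac{2\sigma^2}\mu\,\mathrm E\ln\frac1B\le\frac{2\sigma^2}{\mu}\ln\frac1\vartheta.$$

Let $I=\phi\circ\Phi^{-1}$ and $\mathbf a=(a_i)_i$, so that $\|\mathbf a\|\le1$. By (15) and (16),

$$\big\|\mathrm E[\mathbf X\mid B]+\sigma\mathbf a\,I(B)/B\big\|\le\frac{CR}{NB}.$$

The function $I$ is bounded, and it is smooth on $(0,1)$. By (26) this gives $|I(b)/b-I(\vartheta)/\vartheta|\le C|1-\vartheta/b|$ for all $b\in(0,1)$. The total variance of $\mathrm E[\mathbf X\mid B]$ is therefore at most $C(\sigma^2/\mu+R^2/N^2)$. Adding the two contributions proves the claim. □

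Let $\mathbf J(\mathbf y)=c\,\varepsilon\mathbf v$ be the leading term of (20), evaluated at $\sigma(\mathbf y)$, with $\mathbf v=(v_i)_i$ and $\mathbf J(\mathbf 0)=\mathbf 0$.

**Lemma 5.** *The map $\mathbf J$ is Lipschitz on $\mathbb R^N$ with constant $C/\sqrt N$.*

**Proof.** At fixed $\sigma$, (15), (27) and Lemma 1 give

$$R\,\|(\partial_iD)_i\|/D\le C\sigma^2R^2/D^2\le C.$$

The Cauchy–Schwarz inequality gives

$$|\partial_\sigma D|\le(\operatorname{Var}\partial_\sigma Q)^{1/2}\le L(R^2+3N\sigma^2)^{1/2}\le CD/\sigma.$$

As $\|\nabla\sigma(\mathbf y)\|=\sigma/R$, the total gradient of $\ln\varepsilon$ has norm at most $C/R$.

Further, $|\partial_iv_i|\le L$ and $\sigma|\partial_\sigma v_i|\le C|y_i|$, so the total Jacobian of $\mathbf v$ has operator norm at most $C$. Since $\|\mathbf v\|\le LR$, the Jacobian of $\mathbf J$ has norm at most $C\varepsilon\le C/\sqrt N$ for $\mathbf y\neq\mathbf 0$. Finally, $\mathbf J$ is continuous at $\mathbf 0$. □

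**Theorem 4.** *Let $(A,\alpha)$ be regular, let $N\ge N_0$, and assume (26). The scale-invariant ES started at $\mathbf y^{(0)}\ne\mathbf 0$ can be coupled to the iteration*

$$\bar{\mathbf y}^{(g+1)}=\bar{\mathbf y}^{(g)}-\mathbf J(\bar{\mathbf y}^{(g)})+\frac{\sigma^*\|\bar{\mathbf y}^{(g)}\|}{N\sqrt\mu}\,\mathbf Z^{(g)},\qquad \bar{\mathbf y}^{(0)}=\mathbf y^{(0)}, \tag{28}$$

*with independent standard normal vectors $\mathbf Z^{(g)}$, such that for all $g\ge0$*

$$\mathrm E\|\mathbf y^{(g)}-\bar{\mathbf y}^{(g)}\|^2\le\frac{\mathrm e^{Cg/\sqrt N}}{N}\,\|\mathbf y^{(0)}\|^2. \tag{29}$$

**Proof.** Apply Proposition 4 in each generation, conditionally on the past. Each $\mathbf Z^{(g)}$ is then standard normal given the past, so these vectors are independent. Let $\delta=\|\mathbf y^{(g)}-\bar{\mathbf y}^{(g)}\|$ and $R=\|\mathbf y^{(g)}\|$.

By (20), $\|\boldsymbol\varphi-\mathbf J\|\le CR/N$. With Lemma 5, the squared norm of the conditional mean of $\mathbf y^{(g+1)}-\bar{\mathbf y}^{(g+1)}$ is at most

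$$\big[(1+CN^{-1/2})\delta+CR/N\big]^2\le(1+C'N^{-1/2})\delta^2+C'N^{-3/2}R^2.$$

By (26) and (27), its conditional total variance is at most

$$\frac{2\sigma^{*2}\delta^2}{N\mu}+2\mathrm E\|\boldsymbol\Delta\|^2\le CN^{-1/2}\delta^2+CN^{-3/2}R^2.$$

Proposition 4, (27) and $\|\boldsymbol\varphi\|\le CR/\sqrt N$ likewise bound the conditional mean of $\|\mathbf y^{(g+1)}\|^2$ by $(1+CN^{-1/2})R^2$. Hence $\mathrm E[N\delta^2+R^2]$ grows by a factor of at most $1+CN^{-1/2}$ per generation. Its initial value is $\|\mathbf y^{(0)}\|^2$, which proves (29). □

Under (26), $\varepsilon$ is of exact order $N^{-1/2}$, so $\sqrt N$ generations is the natural time scale of the drift. On this scale, (28) reproduces the whole search point with root mean square error $O(\|\mathbf y^{(0)}\|/\sqrt N)$, including in the region of the local attractors.

## 6. Conclusion and outlook

Under Assumption 1, both progress rates of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function have been expanded with remainders that are uniform in the position and, for $\vartheta$ bounded below, in the population size. Approximate normality of the quality gain has been proved. Equipartition is needed only to improve the error from $O(N^{-1/2})$ to $O(1/N)$. A degenerate critical point of $F$ is the only obstruction to uniformity in $\sigma$.

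Several questions remain open. The constants $C$ and $N_0$ have not been evaluated numerically, so the theorems do not certify a particular small dimension. The remainders grow as $\vartheta\to0$, where tail expansions with relative error would be needed. The bound (29) is informative only up to a small multiple of $\sqrt N\ln N$ generations, and it does not determine the probability of global convergence. Finally, Theorems 2 and 3 do not depend on how $\sigma$ is chosen before a generation. They can therefore serve as input to an analysis of cumulative step-size adaptation.
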